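# A Sharp Chi-Square Bound for Credible Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüllermeier showed that a credible label set, derived from $n$ cases and an empirical similarity profile with $m$ steps, misses the true label with probability at most $2m/(n+1)$. This is an average over all case bases that might have been observed. We bound the entire distribution of the error probability $R_n$ of the case base actually at hand. For arbitrary data distributions and similarity measures, $(n+1-2m)R_n$ is dominated in increasing convex order by a chi-square variable with $2m$ degrees of freedom, and this bound is attained in the limit. We also obtain bounds on all moments, the first of which is the original theorem, exponential tail bounds, and a sharp law of the iterated logarithm. Extensions cover outlier-tolerant profiles and similarity measures fitted to the stored cases.

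## 1 Introduction

Instance-based learning (IBL) answers a query by consulting stored cases that resemble it. Hüllermeier [13] turned this principle into a method for set-valued prediction. The degrees of similarity between instances are divided into $m$ intervals. For each interval, the learner records the least similarity between the labels of two stored cases whose instances are that similar. Every stored case then restricts the label of a query, and the labels meeting all restrictions form a *credible label set*.

Let $R_n$ be the probability, given $n$ stored cases, that this set misses the label of a new case. The main result of [13], Theorem 3, is

$$\mathsf E\,R_n\le \frac{2m}{n+1}. \tag{1}$$

The method was developed further in [14, 15], and margin bounds for a related classification scheme were obtained in [1]. To our knowledge, (1) has remained the best general guarantee for the method itself.

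A user, however, has a single case base and needs to know whether that one is reliable. At confidence $1-\delta$, inequality (1) gives only $R_n\le 2m/(\delta(n+1))$. Good behavior on average need not imply more, as full conformal prediction shows [4]. Stronger guarantees are available if cases are set aside for calibration [21], or if the predictor can be reconstructed from a few cases [5–8, 10, 12]. Neither condition holds here.

In this paper, we determine the worst-case distribution of $R_n$ in the sense of convex order. The number $2m$ in (1) turns out to count the degrees of freedom of a chi-square law:

$$\mathsf E\,\psi\big((n+1-2m)R_n\big)\le \mathsf E\,\psi(\chi^2_{2m})$$

for all $n>2m$ and all convex nondecreasing $\psi$. A single example gives asymptotic equality for every $\psi$. In particular, the order $m/(\delta n)$ above improves to $(m+\ln(1/\delta))/n$, with no change to the algorithm.

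Sections 2 and 3 fix the setting and explain why compression bounds do not apply. Section 4 presents the main results and shows that they are sharp. Section 5 treats similarity measures that are learned from the data, and Section 6 summarizes. All proofs are given in the appendix.

## 2 Preliminaries

The instance space $\mathcal X$ and the label space $\mathcal L$ are measurable spaces. They carry measurable, symmetric and reflexive similarity measures $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$ with values in $[0,1]$. A *case* is a pair $z=\langle x,\lambda\rangle$. The cases $z_1,z_2,\dots$ are independent with a common distribution $\mu$, and $\mathcal D_n=(z_1,\dots,z_n)$ is the *memory* after $n$ observations. Unlike [13], we require neither that $\mathcal X$ be countable nor that the label be a function of the instance. Atoms and ties are allowed.

A partition of $[0,1]$ into nonempty intervals $A_1,\dots,A_m$ is fixed in advance. We write $\kappa(x,x')=k$ if $\sigma_{\mathcal X}(x,x')\in A_k$.

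The symbol $\chi^2_{2d}$ denotes a chi-square variable with $2d$ degrees of freedom, that is, twice the sum of $d$ independent standard exponential variables. Thus

$$\Pr(\chi^2_{2d}\ge t)=e^{-t/2}\sum_{i=0}^{d-1}\frac{(t/2)^i}{i!}\quad(t\ge0),\qquad \mathsf E\,(\chi^2_{2d})^p=\prod_{i=0}^{p-1}(2d+2i). \tag{2}$$

## 3 Empirical Similarity Profiles

For cases $z=\langle x,\lambda\rangle$ and $z'=\langle x',\lambda'\rangle$, put

$$g_k(z,z')=\begin{cases}\sigma_{\mathcal L}(\lambda,\lambda')&\text{if }\kappa(x,x')=k,\\ 1&\text{otherwise.}\end{cases}$$

The empirical similarity profile of [13] is the step function whose value on $A_k$ is the minimum of $g_k$ over all stored pairs. A single exceptional pair can make this minimum small, so it is useful to tolerate a prescribed number of exceptions. Fix positive integers $r_1,\dots,r_m$ and let

$$d=r_1+\dots+r_m .$$

For a memory $\mathcal D$ of size $n$, let $\beta_k(\mathcal D)$ be the $r_k$th smallest of the numbers $g_k(z_i,z_{i'})$, $i<i'$, counted with multiplicity. If there are fewer than $r_k$ pairs, let $\beta_k(\mathcal D)=1$. *The method of [13] is the case $r_1=\dots=r_m=1$, in which $d=m$.*

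The prediction for a query $x$ is

$$C(x)=\bigcap_{i=1}^n\big\{\lambda\in\mathcal L \;\big|\; \sigma_{\mathcal L}(\lambda,\lambda_i)\ge\beta_{\kappa(x,x_i)}(\mathcal D)\big\}, \tag{3}$$

and the probability of an incorrect prediction is

$$R(\mathcal D)=\mu\big\{z\;\big|\; g_k(z,z_i)<\beta_k(\mathcal D)\text{ for some }i,k\big\}. \tag{4}$$

We abbreviate $R_n=R(\mathcal D_n)$. The bound in [13] is written with a conditional probability, but it has to be read as the average (1). Theorem 4 below shows that it does not hold for each individual memory.

The profile is determined by at most $2d$ cases, and (1) follows from this fact by a leave-one-out count, as in the sampling lemma of Gärtner and Welzl [11]. The *prediction*, however, uses all $n$ cases. Deleting a case may leave the profile unchanged and still enlarge the set (3). Moreover, two new cases may each be predicted correctly and yet lower the profile when they are stored together.

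For these reasons, the bounds for stable compression [5, 12] and for scenario programs and projective boundaries [6, 7] are not applicable. The bounds in [8, 10] concern a new case that is added to the *compressed* sample. They therefore address the less precise predictor in which (3) runs over the $2d$ determining cases only. Section 4.3 shows that the usual tail bounds are in fact false for (3).

## 4 Properties of the Learning Process

### 4.1 The distribution of the error probability

Our main result holds for every distribution $\mu$ and every pair of similarity measures.

**Theorem 1.**

*(a) If $n>2d$, then for every convex nondecreasing function $\psi:[0,\infty)\to\mathbb R$,*

$$\mathsf E\,\psi\big((n+1-2d)R_n\big)\le\mathsf E\,\psi(\chi^2_{2d}). \tag{5}$$

*(b) For all integers $n,p\ge1$,*

$$\mathsf E\,R_n^{\,p}\le\prod_{i=0}^{p-1}\frac{2d+2i}{n+1+i}. \tag{6}$$

For $p=1$ and $d=m$, inequality (6) is exactly (1). More generally, no integer moment of $(n+1)R_n$ exceeds that of $\chi^2_{2d}$. Part (a) extends this comparison to all convex nondecreasing functions, at the price of a slightly smaller normalizing factor. Each step of the profile costs two degrees of freedom, and so does each tolerated exception.

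### 4.2 Guarantees for a single, growing memory

The theorem yields confidence statements about the memory actually observed. The first of these also covers all later stages of incremental learning.

**Corollary 2.**

*(a) If $n>2d$ and $t>0$, then*

$$\Pr\Big(R_N\ge\frac Nn\cdot\frac{t}{n+1-2d}\ \text{ for some }N\ge n\Big)\le e\,\Pr(\chi^2_{2d}\ge t). \tag{7}$$

*In particular, the right-hand side bounds $\Pr\big((n+1-2d)R_n\ge t\big)$.*

*(b) Let $n\ge1$, $0<\delta<1$ and $\ell=\ln(1/\delta)$. With probability at least $1-\delta$,*

$$R_n\le\frac{2d+2\sqrt{2d\ell}+2\ell}{n+1}. \tag{8}$$

So if $m$ is large compared with $\ln(1/\delta)$, the bound $2m/(n+1)$ holds for the individual memory up to a factor close to one. We can also describe the largest errors along an entire run of the learning process.

**Corollary 3.** *With probability one,*

$$\limsup_{n\to\infty}\frac{nR_n}{\ln\ln n}\le2. \tag{9}$$

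The constant in (9) does not depend on the size of the partition.

### 4.3 Examples

**Noise on a circle.** Let $\mathcal X=\{1,\dots,m+1\}$. For $x\ne x'$, let $\sigma_{\mathcal X}(x,x')$ be a fixed element of $A_{\min\{x,x'\}}$. Let $\mathcal L$ be a circle of circumference one, with

$$\sigma_{\mathcal L}(\lambda,\lambda')=1-2\,\mathrm{dist}(\lambda,\lambda'),$$

where distance is measured along the circle. Instance and label are independent and uniformly distributed.

**Theorem 4.** *In this example, for any fixed $r_1,\dots,r_m$, the variable $nR_n$ converges in distribution to $\chi^2_{2d}$, and (9) holds with equality almost surely. The same limit distribution arises along a sequence of problems, indexed by $n$, with finite instance spaces and labels determined by the instances.*

By Fatou's lemma, (5) and (6) are therefore asymptotically exact for every $\psi$ and every $p$, even under the assumptions of [13]. For each fixed $t$, the tail bound (7) is asymptotically within a factor $e$ of the best possible.

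The example also separates our results from compression theory. For a compression set of fixed size $k$, the bounds of [6, 7] would limit the asymptotic tail of $nR_n$ to $e^{-t}\sum_{i<k}t^i/i!$. The bound of [5] would limit it to $4^ke^{-t/2}$. By (2), the true tail is of order $t^{d-1}e^{-t/2}$. Whatever $k$ is chosen, the first bound thus fails for large $t$, and so does the second if $d\ge2$.

**Ordered labels.** Convex order in (5) cannot be replaced by stochastic order. Take $m=d=1$, labels uniform on $[0,1]$, and $\sigma_{\mathcal L}(\lambda,\lambda')=\max\{\lambda,\lambda'\}$ for $\lambda\ne\lambda'$. Then $R_n$ is the second smallest stored label, so

$$\Pr(nR_n\ge1)\to 2/e>e^{-1/2}=\Pr(\chi^2_2\ge1).$$

Hence some factor greater than one is needed in (7).

**A numerical illustration.** Let $d=m=5$ and $n=1000$. At confidence $0.999$, Markov's inequality applied to (1) is vacuous. Inequality (7) with $t=33$ gives $R_n<0.034$ at this confidence. By Theorem 4, no value of $t$ below the $0.999$-quantile of $\chi^2_{10}$, about $29.6$, can work for all $n$.

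## 5 Adaptation of Similarity Measures

Section 6 of [13] proposes fitting the similarity measures to the stored cases. Neither (1) nor Theorem 1 covers this, since both take the measures to be fixed. A chi-square bound nevertheless persists at the level of exponential moments.

Consider a rule that assigns to every memory $\mathcal D$, including the empty one, a triple $\theta(\mathcal D)=(\sigma_{\mathcal X},\sigma_{\mathcal L},h)$ with $h:[0,1]\to[0,1]$. Two cases *conflict* under this triple if

$$\sigma_{\mathcal L}(\lambda,\lambda')<h(\sigma_{\mathcal X}(x,x')).$$

The rule is *consistent* if no two cases of $\mathcal D$ conflict under $\theta(\mathcal D)$. As before, a label is predicted if it causes no conflict with a stored case. Thus $R_n$ is now the $\mu$-measure of the cases that conflict under $\theta(\mathcal D_n)$ with some $z_i$.

For $I\subseteq\{1,\dots,n\}$, let $\mathcal D_I$ be the corresponding subsequence of $\mathcal D_n$. Call $B$ a *support* if $\theta(\mathcal D_I)=\theta(\mathcal D_n)$ for all $I\supseteq B$, and let $s$ be the least size of a support. This number depends on the data. We assume that the conflict indicator is jointly measurable in the memory and the two cases, and that the events $\theta(\mathcal D_I)=\theta(\mathcal D_n)$ are measurable.

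**Theorem 5.** *For every consistent rule and every $0<\gamma<1/2$,*

$$\mathsf E\Big[(1-2\gamma)^{s/2}\,e^{\gamma(n-s-1)R_n}\Big]\le1. \tag{10}$$

*Consequently, with probability at least $1-\delta$,*

$$(n-s-1)R_n\le s+2\sqrt{s\,\ell_s}+2\ell_s,\qquad \ell_s=\ln\frac{(s+1)(s+2)}{\delta}. \tag{11}$$

Since $(1-2\gamma)^{-k/2}$ is the moment generating function of $\chi^2_k$, each support case costs one degree of freedom. The other cases may all take part in the prediction without adding to this count.

As an application, let $\sigma_{\mathcal X}$ be fixed, and let $\sigma_{\mathcal L}=w_1\sigma^1_{\mathcal L}+\dots+w_q\sigma^q_{\mathcal L}$ be a convex combination of given measures. The linear program of [13] chooses the weights $w$ and the step heights $\beta\in[0,1]^m$. It maximizes $\sum_k|A_k|\beta_k$, where $|A_k|$ is the length of $A_k$, subject to

$$\beta_{\kappa(x_i,x_{i'})}\le w_1\sigma^1_{\mathcal L}(\lambda_i,\lambda_{i'})+\dots+w_q\sigma^q_{\mathcal L}(\lambda_i,\lambda_{i'})\qquad(i<i'). \tag{12}$$

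Among several optimal solutions, we take the lexicographically largest.

**Corollary 6.** *Let $k=2(m+q-1)$, $n>k+1$ and $\ell=\ln(1/\delta)$. With probability at least $1-\delta$, the predictor obtained from this linear program satisfies*

$$R_n\le\frac{k+2\sqrt{k\ell}+2\ell}{n-k-1}.$$

The same cases can therefore be used to fit the label similarity, to learn the profile and to make predictions.

## 6 Summary

We have strengthened the guarantee of [13] from a bound on the mean error probability to a bound on its distribution. The dominating chi-square law is attained in the limit, and it yields confidence statements for a single memory and for a whole learning run.

Gamma laws are known for the volumes of Poisson stopping sets [22], and beta laws for the risk of scenario programs [6, 7]. In those results, each determining point contributes an exponential variable of mean about $1/n$. For credible label sets, the worst case is one exponential variable of mean about $2/n$ for each determining *pair*. The mean is the same, but the tail is heavier.

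We have not determined whether $n+1-2d$ can be replaced by $n+1$ in (5), nor the best constant in place of $e$ in (7).

## Appendix: Proofs

We write $\mathcal D+z$ for the memory with $z$ appended and $\mathcal D-i$ for the memory with its $i$th case deleted. The indicator of an event is denoted by $\mathbb I\{\cdot\}$.

### A.1 Proof of Theorem 1

We break ties with auxiliary marks, a standard device (see, e.g., [6]). Attach to every case an independent mark $u$, uniform on $[0,1]$. In this subsection, $z$ and $\mu$ refer to marked cases. The *key of type $k$* of a pair is

$$c_k(z,z')=\big(g_k(z,z'),\,u+u'\big),$$

and keys are compared lexicographically. Almost surely, different pairs of cases have different keys, and we disregard the exceptional null sets. The memories considered have size $n\ge2d$, so they contain at least $d$ pairs.

List the pairs $(k,r)$ with $1\le k\le m$ and $1\le r\le r_k$ in lexicographic order, and call them *stages* $j=1,\dots,d$. For the stage $j$ corresponding to $(k,r)$, define:

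- $b_j(\mathcal D)$, the $r$th smallest key of type $k$ among the pairs in $\mathcal D$;
- $P_j(\mathcal D)$, the set of the two indices of the pair with this key;
- $v_j(z,\mathcal D)=\min_i c_k(z,z_i)$.

Put

$$F_j(\mathcal D)=\{z\mid v_{j'}(z,\mathcal D)<b_{j'}(\mathcal D)\text{ for some }j'\le j\},\qquad U_j(\mathcal D)=\mu(F_j(\mathcal D)),$$

with $F_0=\emptyset$ and $U_0=0$. At stage $(k,r_k)$, the first coordinate of $b_j$ is $\beta_k$. Hence (4) gives

$$R(\mathcal D)\le U_d(\mathcal D). \tag{13}$$

We use three facts.

**(F1)** *If $z\notin F_j(\mathcal D)$, then $b_{j'}(\mathcal D+z)=b_{j'}(\mathcal D)$ for all $j'\le j$.* All new keys of the relevant type exceed $b_{j'}(\mathcal D)$.

**(F2)** *If $z\in F_j(\mathcal D)\setminus F_{j-1}(\mathcal D)$, then $b_j(\mathcal D+z)=v_j(z,\mathcal D)$, and the index of $z$ lies in $P_j(\mathcal D+z)$.* Let $j$ correspond to $(k,r)$. The smallest new key of type $k$ is $v_j(z,\mathcal D)$. It lies below the $r$th old key. If $r>1$, it lies above the $(r-1)$th old key, because $z\notin F_{j-1}(\mathcal D)$. So it has rank $r$ in the enlarged memory.

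**(F3)** *If $i\notin P_1(\mathcal T)\cup\dots\cup P_j(\mathcal T)$ for a memory $\mathcal T$, then $b_{j'}(\mathcal T-i)=b_{j'}(\mathcal T)$ for all $j'\le j$, and $z_i\notin F_j(\mathcal T-i)$.* If $j'$ corresponds to $(k,r)$, the $r$ smallest keys of type $k$ belong to pairs among $P_1(\mathcal T),\dots,P_{j'}(\mathcal T)$. So every key of type $k$ involving $z_i$ exceeds $b_{j'}(\mathcal T)$.

The first lemma compares consecutive stages by inserting a case.

**Lemma 7.** *Let $n\ge2d$ and $1\le j\le d$. If $\phi$ is convex, nondecreasing and continuously differentiable on $[0,1]$, then*

$$\mathsf E\,\phi(U_j(\mathcal D_n))\le\mathsf E\,\phi(U_{j-1}(\mathcal D_n))+\frac2{n+1}\,\mathsf E\,\phi'(U_j(\mathcal D_{n+1})).$$

*Proof.* Fix $\mathcal D=\mathcal D_n$. Put $\Delta=F_j(\mathcal D)\setminus F_{j-1}(\mathcal D)$ and

$$G(z)=\mu\{z'\in\Delta\mid v_j(z',\mathcal D)<v_j(z,\mathcal D)\}.$$

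Because of the marks, $v_j(\cdot,\mathcal D)$ takes each value on a null set only. Almost every tuple in $\Delta^{p+1}$ therefore has exactly one coordinate at which $v_j$ is largest. By symmetry,

$$\int_\Delta G^p\,d\mu=\frac{\mu(\Delta)^{p+1}}{p+1}\qquad(p=0,1,\dots).$$

Polynomial approximation gives $\int_\Delta f(G)\,d\mu=\int_0^{\mu(\Delta)}f(y)\,dy$ for every continuous $f$. In particular,

$$\phi(U_j(\mathcal D))-\phi(U_{j-1}(\mathcal D))=\int_\Delta\phi'\big(U_{j-1}(\mathcal D)+G(z)\big)\,d\mu(z). \tag{14}$$

Let $z\in\Delta$. Adding $z$ to the memory can only decrease the functions $v_{j'}$. By (F1), it leaves $b_1,\dots,b_{j-1}$ unchanged, so $F_j(\mathcal D+z)$ contains $F_{j-1}(\mathcal D)$. By (F2), $F_j(\mathcal D+z)$ also contains the subset of $\Delta$ whose measure is $G(z)$. These two sets are disjoint, whence

$$U_{j-1}(\mathcal D)+G(z)\le U_j(\mathcal D+z).$$

Now $\phi'$ is nonnegative and nondecreasing. Using (F2) again, the expectation of (14) is at most

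$$\mathsf E\big[\mathbb I\{n+1\in P_j(\mathcal D_{n+1})\}\,\phi'(U_j(\mathcal D_{n+1}))\big].$$

The function $U_j$ is symmetric in the cases, and $P_j$ contains two of the $n+1$ indices. By exchangeability, this expectation equals $\frac2{n+1}\mathsf E\,\phi'(U_j(\mathcal D_{n+1}))$. □

The second lemma returns to sample size $n$ by deleting a case.

**Lemma 8.** *Let $n>2d$, $\nu=n+1-2d$ and $1\le j\le d$. Let $f:[0,1]\to[0,\infty)$ be such that $e^{-\nu y/2}f(y)$ is nonincreasing in $y$. Then*

$$\frac{\nu}{n+1}\,\mathsf E\,f(U_j(\mathcal D_{n+1}))\le\mathsf E\,f(U_j(\mathcal D_n)).$$

*Proof.* Put $\mathcal T=\mathcal D_{n+1}$ and $U=U_j(\mathcal T)$. Choose a set $J$ of exactly $\nu$ indices outside $P_1(\mathcal T)\cup\dots\cup P_j(\mathcal T)$.

For $i\in J$, (F3) gives $F_j(\mathcal T-i)\subseteq F_j(\mathcal T)$. A point $z$ lies in the difference of these sets only if $z_i$ is the sole stored case with which $z$ forms a key below the corresponding threshold $b_{j'}(\mathcal T)$ for some $j'\le j$. The differences are thus disjoint, and the numbers $\varepsilon_i=U-U_j(\mathcal T-i)\ge0$ satisfy $\sum_{i\in J}\varepsilon_i\le U$.

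By assumption, $f(U-\varepsilon_i)\ge e^{-\nu\varepsilon_i/2}f(U)$. Jensen's inequality and $\nu\ge2$ give

$$\sum_{i\in J}e^{U-\varepsilon_i}f(U-\varepsilon_i)\ge e^Uf(U)\sum_{i\in J}e^{-(1+\nu/2)\varepsilon_i}\ge\nu f(U)\,e^{U-(1/\nu+1/2)U}\ge\nu f(U).$$

By the last assertion of (F3), it follows that

$$\nu f(U)\le\sum_{i=1}^{n+1}\mathbb I\{z_i\notin F_j(\mathcal T-i)\}\,e^{U_j(\mathcal T-i)}f(U_j(\mathcal T-i)).$$

The case $z_i$ is independent of $\mathcal T-i$. With $V=U_j(\mathcal D_n)$, each summand therefore has expectation $\mathsf E[(1-V)e^Vf(V)]\le\mathsf E f(V)$. □

*Proof of part (a).* Put $a=2/\nu$, and let $\mathcal K$ be the class of convex, nondecreasing Lipschitz functions on $[0,\infty)$. For $\psi\in\mathcal K$ and a standard exponential variable $\xi$, define

$$Q\psi(y)=\mathsf E\,\psi(y+a\xi)=\frac{e^{y/a}}a\int_y^\infty\psi(t)e^{-t/a}\,dt .$$

The function $\phi=Q\psi$ belongs to $\mathcal K$ and is continuously differentiable. Differentiation and integration by parts give

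$$\phi-a\phi'=\psi,\qquad e^{-y/a}\phi'(y)=\frac1a\int_y^\infty\psi'(t)e^{-t/a}\,dt .$$

The last expression is nonnegative and nonincreasing in $y$, so Lemma 8 applies to $f=\phi'$. Write $U_j$ for $U_j(\mathcal D_n)$. The two lemmas together give

$$\mathsf E\,\phi(U_j)\le\mathsf E\,\phi(U_{j-1})+a\,\mathsf E\,\phi'(U_j),$$

which is the same as

$$\mathsf E\,\psi(U_j)\le\mathsf E\,Q\psi(U_{j-1}).$$

(This step is modeled on the classical comparison of "new better than used in expectation" laws with the exponential law [20].) Iterating over the $d$ stages and using (13),

$$\mathsf E\,\psi(R_n)\le\mathsf E\,\psi(U_d)\le Q^d\psi(0)=\mathsf E\,\psi(\chi^2_{2d}/\nu).$$

If $\psi$ is convex and nondecreasing but not Lipschitz, replace it on $[1,\infty)$ by a supporting line at $1$. The resulting function lies in $\mathcal K$. The left-hand side is unchanged and the right-hand side does not increase, so the inequality holds for $\psi$ too. Rescaling the argument of $\psi$ gives (5). □

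*Proof of part (b).* If $n<2d$, every factor in (6) is at least one. For $n\ge2d$, write $(y)_p=y(y+1)\cdots(y+p-1)$, with $(y)_0=1$. We show

$$\mathsf E\,U_j(\mathcal D_n)^p\le\frac{2^p(j)_p}{(n+1)_p}$$

by induction on $j+p$, simultaneously for all $n\ge2d$. The claim is clear if $p=0$ or $j=0$. Otherwise, Lemma 7 with $\phi(y)=y^p$ bounds the left-hand side by

$$\frac{2^p(j-1)_p}{(n+1)_p}+\frac{2p}{n+1}\cdot\frac{2^{p-1}(j)_{p-1}}{(n+2)_{p-1}}=\frac{2^p(j)_{p-1}\,(j-1+p)}{(n+1)_p}=\frac{2^p(j)_p}{(n+1)_p}.$$

Taking $j=d$ and using (13) gives (6). □

### A.2 Proofs of Corollaries 2 and 3

*Proof of Corollary 2(a).* We use a reversed submartingale, a technique for time-uniform bounds developed in [19].

Deleting a case cannot decrease any $\beta_k$. A case predicted incorrectly by $\mathcal D_{N+1}$ is therefore predicted incorrectly by $\mathcal D_{N+1}-i$ for all but at most one index $i$. Let $\mathcal G_N$ be the $\sigma$-field of events invariant under permutations of the first $N$ cases. These $\sigma$-fields decrease, $R_N$ is $\mathcal G_N$-measurable, and

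$$\mathsf E[R_N\mid\mathcal G_{N+1}]=\frac1{N+1}\sum_{i=1}^{N+1}R(\mathcal D_{N+1}-i)\ge\frac N{N+1}R_{N+1}.$$

Thus $Y_N=(n+1-2d)\,nR_N/N$, $N\ge n$, is a reversed submartingale, and so is $(Y_N-y_0)_+$ for any real $y_0<t$. Put $S(y)=\Pr(\chi^2_{2d}\ge y)$. Doob's maximal inequality and (5) give

$$\Pr(Y_N\ge t\text{ for some }N\ge n)\le\frac{\mathsf E(Y_n-y_0)_+}{t-y_0}\le\frac1{t-y_0}\int_{y_0}^\infty S(y)\,dy .$$

The remaining step is a known argument for log-concave tails (see [3]). By (2), the hazard rate $-S'/S$ is positive and nondecreasing on $(0,\infty)$, and it vanishes on $(-\infty,0)$. So $\ln S$ is concave on $\mathbb R$. With $\rho=-S'(t)/S(t)$, we get $S(y)\le S(t)e^{-\rho(y-t)}$ for all real $y$. For $y_0=t-1/\rho$, the bound above is therefore at most $eS(t)$. □

*Proof of Corollary 2(b).* We need a calculation of Laurent and Massart [18]: for $k\ge0$ and $\ell>0$,

$$\inf_{0<\gamma<1/2}(1-2\gamma)^{-k/2}\,e^{-\gamma(k+2\sqrt{k\ell}+2\ell)}\le e^{-\ell}. \tag{15}$$

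For $k>0$, use $-\frac12\ln(1-2\gamma)\le\gamma+\gamma^2/(1-2\gamma)$ and substitute $\gamma=\sqrt\ell/(\sqrt k+2\sqrt\ell)$. For $k=0$, let $\gamma\uparrow1/2$.

Expanding the exponential and using (2) and (6), we obtain $\mathsf E\,e^{\gamma(n+1)R_n}\le(1-2\gamma)^{-d}$. Markov's inequality and (15) with $k=2d$ give (8). □

*Proof of Corollary 3.* Fix $c>1$. For large $l$, apply (7) with $n_l=\lceil c^l\rceil$ and $t_l=2c\ln l$. By (2), the failure probabilities are $O(l^{-c}(\ln l)^{d-1})$ and hence summable. Almost surely, for all large $l$ and all $n_l\le n<n_{l+1}$,

$$nR_n\le\frac{n^2\,t_l}{n_l(n_l+1-2d)}\le(2c^3+o(1))\ln\ln n .$$

Now let $c\downarrow1$ along a sequence. □

### A.3 Proof of Theorem 4

As is usual for extremes over pairs [17], we use Poisson approximation, in the following form of [2, Theorem 2]. Let $(X_\alpha)$ be a finite family of indicators. Suppose each $X_\alpha$ is independent of the family of indicators outside a neighborhood $B_\alpha\ni\alpha$. Then the total variation distance between $(X_\alpha)$ and a family of independent Poisson variables with the same means is at most

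$$4\sum_\alpha\Big(\sum_{\alpha'\in B_\alpha}\mathsf EX_\alpha\,\mathsf EX_{\alpha'}+\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathsf E[X_\alpha X_{\alpha'}]\Big). \tag{16}$$

*The limit distribution.* Put $\pi_k(x')=\Pr(\kappa(x_1,x')=k)$ and $\pi_k=\mathsf E\,\pi_k(x_2)>0$. For $0\le y\le1$, the set $\{\lambda\mid\sigma_{\mathcal L}(\lambda,\lambda_i)<y\}$ is an arc of length $y$ centered opposite $\lambda_i$.

Take $y_1,\dots,y_m\in[0,1]$ with maximum $y$. For every pair $i<i'$ and every $k$, consider the indicator of the event

$$\kappa(x_i,x_{i'})=k\quad\text{and}\quad\sigma_{\mathcal L}(\lambda_i,\lambda_{i'})<y_k .$$

Its mean is $\pi_ky_k$. Let two indicators be neighbors if their pairs share a case. Different indicators for the same pair are mutually exclusive. For pairs sharing exactly one case, conditioning on the common label shows that the expected product is at most $y^2$. Hence (16) is $O(n^3y^2)$.

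We have $\beta_k\ge y_k$ exactly if fewer than $r_k$ indicators with index $k$ equal one. Choose $y_k=t_k/(\binom n2\pi_k)$ for fixed $t_k>0$. The approximation error is then $O(1/n)$. It follows that the variables $\binom n2\pi_k\beta_k$ converge jointly to independent gamma variables with shapes $r_k$ and scale one.

The set of incorrectly predicted cases is the union of the sets

$$E_i=\{\langle x,\lambda\rangle\mid\sigma_{\mathcal L}(\lambda,\lambda_i)<\beta_{\kappa(x,x_i)}\},\qquad\mu(E_i)=\sum_k\beta_k\,\pi_k(x_i).$$

By the law of large numbers, $n^{-1}\sum_i\pi_k(x_i)\to\pi_k$. So $n\sum_i\mu(E_i)$ converges in distribution to $\chi^2_{2d}$.

It remains to bound the overlaps. With probability tending to one, all $\beta_k$ are at most $y=n^{-7/4}$. On this event,

$$\sum_{i<i'}\mu(E_i\cap E_{i'})\le y\cdot\#\{i<i'\mid\mathrm{dist}(\lambda_i,\lambda_{i'})<y\}.$$

The right-hand side has expectation at most $n^2y^2=o(1/n)$. By the Bonferroni inequalities, $nR_n$ has the same limit as $n\sum_i\mu(E_i)$.

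*Equality in (9).* Put $n_l=(l!)^2$ and, for $l\ge2$, $\varepsilon_l=2\ln l/n_l^2$. Let $H_l$ be the event that no two cases with indices in $(n_{l-1},n_l]$ have label similarity below $\varepsilon_l$. The expected number of such pairs is at most $\ln l$, so (16) gives

$$\Pr(H_l)\ge1/l-O\big((\ln l)^2/n_l\big).$$

The events $H_l$ are independent. Hence infinitely many of them occur almost surely.

Two further events have summable probabilities and so occur only finitely often:

- Some pair in $\mathcal D_{n_l}$ involving an index at most $n_{l-1}$ has label similarity below $\varepsilon_l$. This has probability at most $n_{l-1}n_l\varepsilon_l=2\ln l/l^2$.
- More than $l^2$ pairs in $\mathcal D_{n_l}$ have labels at distance less than $\varepsilon_l$. By Markov's inequality, this has probability at most $n_l^2\varepsilon_l/l^2=2\ln l/l^2$.

For infinitely many $l$, therefore, all $\beta_k(\mathcal D_{n_l})$ are at least $\varepsilon_l$, and at most $l^2$ pairs of the corresponding $n_l$ arcs of length $\varepsilon_l$ intersect. Every label in these arcs is excluded from every prediction. Thus

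$$n_lR_{n_l}\ge n_l(n_l-l^2)\varepsilon_l=(2-o(1))\ln l .$$

Since $\ln\ln n_l\sim\ln l$, equality holds in (9).

*Finite instance spaces.* For sample size $n$, round all labels to the nearest of $n^3$ equally spaced points. Each label similarity, and hence each $\beta_k$, changes by at most $2n^{-3}$. The correctness of a prediction can change only if $|\sigma_{\mathcal L}(\lambda,\lambda_i)-\beta_{\kappa(x,x_i)}|\le4n^{-3}$ for some $i$. So $R_n$ changes by at most $8n^{-2}$, which does not affect the limit. Finally, regard the rounded label as an additional attribute of the instance that $\sigma_{\mathcal X}$ ignores. The instance space is then finite, and instances determine labels. □

### A.4 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* We fit the rule on a subsample that may contain a support, as in [5]. We then expose the remaining cases one at a time, in the spirit of the Kleitman–Winston method for independent sets [16].

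Put $\eta=\sqrt{1-2\gamma}$. Give the cases independent times $\tau_1,\dots,\tau_n$, uniform on $[0,1]$ and independent of the data. Let $I=\{i\mid\tau_i\le\eta\}$. For $i\notin I$, let $K_i$ be the set of cases that conflict under $\theta(\mathcal D_I)$ with some $z_l$ for which $\tau_l<\tau_i$. Define

$$M=\prod_{i\notin I}e^{\mu(K_i)}\,\mathbb I\{z_i\notin K_i\}.$$

Given the times, $K_i$ depends only on cases earlier than $z_i$. Integrate out the cases outside $I$ in order of decreasing time. Each contributes a factor $(1-\mu(K_i))e^{\mu(K_i)}\le1$, so $\mathsf EM\le1$.

Now fix the data and a support $B$ of size $s$. The event $H=\{B\subseteq I\}$ has probability $\eta^s$. On $H$ we have $\theta(\mathcal D_I)=\theta(\mathcal D_n)$, so by consistency all indicators in $M$ equal one.

Assign each incorrectly predicted case to the smallest index $l$ such that it conflicts with $z_l$. Let $\rho_l$ be the measure assigned to $l$, so that $\sum_l\rho_l=R_n$. On $H$,

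$$\ln M\ge\sum_{l=1}^n\rho_l\sum_{i\notin B\cup\{l\}}\mathbb I\{\tau_i>\eta,\ \tau_i>\tau_l\}.$$

Conditionally on $H$, each indicator here has mean $(1-\eta^2)/2=\gamma$ if $l\notin B$, and mean $1-\eta\ge\gamma$ if $l\in B$. Each inner sum has at least $n-s-1$ terms. Jensen's inequality gives

$$\mathsf E[M\mid\mathcal D_n]\ge\eta^s\,e^{\gamma(n-s-1)R_n},$$

and taking expectations proves (10).

For each fixed $k$, (10) implies

$$\mathsf E\big[\mathbb I\{s=k\}\,e^{\gamma(n-k-1)R_n}\big]\le(1-2\gamma)^{-k/2}.$$

By Markov's inequality and (15), the probability that $s=k$ and (11) fails is at most $\delta/((k+1)(k+2))$. These bounds sum to at most $\delta$, as in the union bound of [12]. □

*Proof of Corollary 6.* The pairs $(\beta,w)$ form a compact convex set $\Theta$ of dimension $m+q-1$. The program is feasible, since $\beta=0$ is allowed, and its solution defines a consistent rule.

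Let $\Theta^+\subseteq\Theta$ consist of the points strictly preferred to the selected solution, first by objective value and then lexicographically. This set is convex and has no point satisfying all constraints (12). By Helly's theorem, some subfamily of at most $m+q$ sets, taken from $\Theta^+$ and the half-spaces (12), already has empty intersection. The subfamily includes $\Theta^+$, since the half-spaces have a common point.

The at most $m+q-1$ constraints in this subfamily involve at most $k$ cases. For any subsample containing these cases, the selected solution is feasible and no point of $\Theta^+$ is. These cases thus form a support, and $s\le k$. Now (10) gives $\mathsf E\,e^{\gamma(n-k-1)R_n}\le(1-2\gamma)^{-k/2}$, and Markov's inequality with (15) completes the proof. □
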